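# Learning Coefficient of the Restricted Boltzmann Machine by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Aoyagi's theorem on the learning coefficient of the restricted Boltzmann machine, covering all five of its cases. One inequality for strongly convex functions and a geometric series replace the recursive blow-ups of the original proof. When the true weights vanish, the argument applies to a whole compact parameter set as well as to a neighborhood of the true parameter.

**2020 Mathematics Subject Classifications:** 62F15, 62R01, 26B25

**Key Words and Phrases:** Learning coefficient, real log canonical threshold, restricted Boltzmann machine, strong convexity

## 1. Introduction

In Watanabe's theory of singular models [8], the leading term of the Bayesian generalization error is governed by the learning coefficient $\lambda$, the real log canonical threshold of the Kullback function. It is usually computed by constructing a resolution of singularities for the model at hand.

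For Boltzmann machines on complete bipartite graphs, Yamazaki and Watanabe [9] gave upper bounds, and Aoyagi [1] analyzed a simplified model. The case of one hidden unit is essentially the naive Bayesian network of Rusakov and Geiger [7]; see Zwiernik [10] for trees. Aoyagi [2] then treated the restricted Boltzmann machine with $M$ observable units, $N$ hidden units and all biases. The central result there is that $\lambda=M/2+MN/4$ when $M>N$ and the true weights vanish.

The difficult part is the lower bound. In [2], a first recursion of blow-ups, with an orthogonal diagonalization at each stage, compares the problem with the ideal of off-diagonal entries of a Gram matrix. A second recursion resolves that ideal. The same ideal occurs in factor analysis, where Drton et al. [3] compute learning coefficients using LQ decompositions and blow-ups. For the Boltzmann machine, whose equations are not functions of a Gram matrix, we know of no proof other than that in [2].

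In this paper we avoid both recursions. The true distribution is well approximated only if a certain strongly convex function is almost additive on the subset sums of the rows of the weight matrix. We show that this confines each row to width $O(\varepsilon/|a_k|)$ in the direction of each long row $a_k$ chosen before it. Multiplying these widths gives the lower bound.

Theorems 1 and 2 below are Aoyagi's. The passage to logarithmic ratios and the coordinates in Theorem 1 also come from [1, 2], and we prove what we need of them. The use of moments of orders two and three for one hidden unit is classical; compare [4, 7, 10]. Our contribution is the convexity argument in Appendices A.2.1 and A.2.2. The only result we quote is the general volume formula (1).

Section 2 recalls that formula, Section 3 states the theorems, and Section 4 records some by-products. The proofs are in the Appendix.

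## 2. Learning coefficients and volumes

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the model, the true parameter and the compact set under consideration, but never on the small number $\varepsilon>0$.

For a model $p(x|w)$ and a true parameter $w^*$, the Kullback function is
$$K(w)=\sum_x p(x|w^*)\log\frac{p(x|w^*)}{p(x|w)}.$$
We assume that it is analytic and not identically zero.

**Definition 1.** Let $U$ be a sufficiently small closed box centered at $w^*$. If $-\lambda$ is the largest pole of $\int_U K(w)^z\,dw$ and $\theta$ is its order, we call $\lambda$ the *learning coefficient* at $w^*$ and $\theta$ its *order*.

These numbers have the standard description
$$\operatorname{vol}\{w\in U: K(w)\le\varepsilon^2\}\asymp \varepsilon^{2\lambda}\Bigl(\log\frac1\varepsilon\Bigr)^{\theta-1}; \tag{1}$$
see [8, Section 7.1] or [5, Section 3]. By comparison with an inner and an outer box, (1) holds for every sufficiently small neighborhood $U$ of $w^*$. It shows that $\lambda$ and $\theta$ are unchanged when we change analytic coordinates or replace $K$ by a function $\asymp K$.

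Formula (1) also holds for an arbitrary compact box with $w^*$ in its interior, provided that $\lambda$ and $\theta$ are defined by integrating over that box.

## 3. Restricted Boltzmann machine

Fix $M\ge2$ and $N\ge1$. The parameter is $w=(a,b,c)\in\mathbb R^{M\times N}\times\mathbb R^M\times\mathbb R^N$, and the model is
$$p(x|w)=\frac{1}{Z(w)}\exp\Bigl(\sum_{i=1}^M b_ix_i\Bigr)\prod_{j=1}^N\Bigl(1+\exp\Bigl(c_j+\sum_{i=1}^Ma_{ij}x_i\Bigr)\Bigr),\qquad x\in\{0,1\}^M,$$
where $Z(w)$ is the normalizing constant. A star denotes evaluation at $w^*=(a^*,b^*,c^*)$.

Let $a_1,\dots,a_M\in\mathbb R^N$ be the rows of $a$. Identify $x$ with $S=\{i:x_i=1\}$, and put $a_S=\sum_{i\in S}a_i$. Define
$$\Lambda_c(z)=\sum_{j=1}^N\log\frac{1+e^{c_j+z_j}}{1+e^{c_j}},\qquad G_S=\Lambda_c(a_S)-\sum_{i\in S}\Lambda_c(a_i),$$
$$b_i'=b_i+\Lambda_c(a_i)-b_i^*-\Lambda_{c^*}(a_i^*).$$
Thus $G_S$ measures the failure of additivity of $\Lambda_c$, and $G_S=0$ for $|S|\le1$.

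**Theorem 1** ([2, Theorem 1]). *On every compact set of parameters,*
$$K\asymp\sum_{i=1}^M b_i'^{\,2}+\sum_{|S|\ge2}(G_S-G_S^*)^2. \tag{2}$$
*In particular, the two sides have the same $\lambda$ and $\theta$. In the analytic coordinates*
$$a'_{ij}=\frac{1-e^{a_{ij}}}{1+e^{a_{ij}+c_j}},\qquad c_j'=e^{c_j},$$
*we have*
$$G_S=\sum_{j=1}^N\log\Bigl(1+\sum_{T\subset S,\ |T|\ge2}\mu_{|T|}(c_j')\prod_{i\in T}a'_{ij}\Bigr), \tag{3}$$
*where $\mu_m(\gamma)=\gamma(\gamma^{m-2}-\gamma^{m-3}+\dots+(-1)^m)$.*

Substituting (3) in (2) gives the expression in [2], apart from a stray summation over $i$ in the definition of $b_i'$ there. We prove Theorem 1 in Appendix A.1.

**Theorem 2** ([2, Theorem 2]). *Let $r_j$ be the number of nonzero entries in column $j$ of $a^*$, and put*
$$\lambda_j=\begin{cases}3M/4,& r_j=0,\\ (2M-1)/2,& r_j=1,2,\\ (2M+1)/2,& r_j\ge3.\end{cases}$$
*The learning coefficient $\lambda$ at $w^*$ and its order $\theta$ satisfy the following.*

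**Case 1.** *For $a^*=0$ and $M>N$: $\ \lambda=\frac M2+\frac{MN}4$.*

**Case 2.** *For $a^*=0$ and $M\le N$: $\ \frac M2+\frac{M(M-1)}4\le\lambda\le\frac M2+\frac{MN}4$.*

**Case 3.** *For every $w^*$: $\ \lambda\le\frac M2+\sum_{j=1}^N\lambda_j$.*

**Case 4.** *For $N=1$: $\ \lambda=\lambda_1$, with $\theta=2$ if $M=2$ and $r_1=0$, and $\theta=1$ otherwise.*

**Case 5.** *For $M=2$: $\ \lambda=\frac32$, with $\theta=2$ if $N=1$ and $a^*=0$, and $\theta=1$ otherwise.*

We prove Theorem 2 in Appendix A.2. Cases 1 and 2 use only (2), and not the expansion (3).

**Remark 1.** As in [2, Definition 1], these invariants are local at $w^*$. This matters in Case 4. A parameter with $r_1=1$ gives a product distribution, which can also be realized with $r_1=0$, and for $M\ge3$ the two parameters have different coefficients.

## 4. Discussion

The proof gives the following additional information.

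1. In Case 1, $\theta=1$ whenever $M\ge N+2$ (Appendix A.2.3).
2. Cases 1 and 2 remain true when $U$ is any compact box with $w^*$ in its interior (Appendix A.2.3). In Case 1, therefore, no other parameter realizing the true distribution has a smaller coefficient.
3. Case 3 holds in the sharper form $\lambda\le \frac M2+\sum_j(\lambda_j-\frac M2)$ (Appendix A.2.4).

The proof of Cases 1 and 2 uses only that $\Lambda_c(z)$ is analytic, vanishes at $z=0$, and has a positive definite Hessian in $z$. It therefore also covers Boltzmann machines with interactions among the hidden units. There $c$ includes the new interaction parameters, and $\Lambda_c$ is the cumulant generating function of a strictly positive distribution on $\{0,1\}^N$, whose Hessian is a nondegenerate covariance matrix.

The configuration of subset sums $a_S$ also appears in the work of Montúfar and Morton [6] on the expressive power of these machines. Like [2], the present paper does not determine the exact coefficient in Cases 2 and 3 in general.

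## A. Appendix

### A.1. The proof of Theorem 1

On a compact set of parameters, all probabilities are bounded away from zero. Writing $K=\sum_x p^*\,(t-1-\log t)$ with $t=p/p^*$, we get $K\asymp\sum_x(p-p^*)^2$.

Put $\ell_S=\log\bigl(p(x|w)/p(0|w)\bigr)$. The map $p\mapsto\ell$ and its inverse $\ell\mapsto(e^{\ell_S}/\sum_Te^{\ell_T})_S$ are smooth, hence Lipschitz on compact sets. So $K\asymp\sum_S(\ell_S-\ell_S^*)^2$. Since $\ell_S=\sum_{i\in S}b_i+\Lambda_c(a_S)$,
$$\ell_S-\ell_S^*=\sum_{i\in S}b_i'+(G_S-G_S^*).$$
The singletons give the $b_i'$ themselves, so this linear system is invertible. This proves (2).

For (3), fix $j$ and write $\gamma=c_j'$ and $\alpha_i=a'_{ij}$. Then
$$1+\gamma\alpha_i=\frac{1+\gamma}{1+\gamma e^{a_{ij}}}>0,\qquad 1-\alpha_i=e^{a_{ij}}(1+\gamma\alpha_i).$$
The second identity shows that the coordinate change has an analytic inverse. The exponential of the contribution of column $j$ to $G_S$ is
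$$\frac{1+\gamma\prod_{i\in S}e^{a_{ij}}}{1+\gamma}\prod_{i\in S}(1+\gamma\alpha_i)=\frac{\prod_{i\in S}(1+\gamma\alpha_i)+\gamma\prod_{i\in S}(1-\alpha_i)}{1+\gamma}.$$
For $T\subset S$ with $|T|=m$, the coefficient of $\prod_{i\in T}\alpha_i$ is $(\gamma^m+(-1)^m\gamma)/(1+\gamma)$. This equals $1$ for $m=0$, $0$ for $m=1$, and $\mu_m(\gamma)$ for $m\ge2$.

Q.E.D.

### A.2. The proof of Theorem 2

Let $V(\varepsilon)$ be the volume of the set of $(a,c)$, in a small neighborhood of $(a^*,c^*)$, such that $|G_S-G_S^*|\le\varepsilon$ for all $S$. The substitution $(a,b,c)\mapsto(a,b',c)$ has Jacobian $1$, and the condition $|b'|\le\varepsilon$ contributes a factor $\asymp\varepsilon^M$. Hence (1) and (2) give
$$V(\varepsilon)\asymp\varepsilon^{2\lambda-M}\Bigl(\log\frac1\varepsilon\Bigr)^{\theta-1}. \tag{4}$$
It remains to estimate $V$. In Steps 1–3 we assume $a^*=0$, so that $G_S^*=0$.

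#### A.2.1. Step 1: one row

Choose $B$ so that $|a_i|\le B$ and $|c|\le B$ throughout the neighborhood. Fix $c$ and write $\Lambda=\Lambda_c$. The Hessian of $\Lambda$ is diagonal, with positive entries $e^{c_j+z_j}/(1+e^{c_j+z_j})^2$. By compactness there is $\kappa>0$, independent of $c$, such that
$$\Lambda(z')-\Lambda(z)\ge\nabla\Lambda(z)\cdot(z'-z)+\kappa|z'-z|^2\qquad(|z|,|z'|\le MB). \tag{5}$$

For $i\le M$, call a sequence $a_1,\dots,a_i$ of vectors of norm at most $B$ *admissible* if
$$\Bigl|\Lambda(a_S)-\sum_{k\in S}\Lambda(a_k)\Bigr|\le\varepsilon\qquad\text{for all }S\subset\{1,\dots,i\}. \tag{6}$$
Put $R=2\sqrt{\varepsilon/\kappa}$, and take $\varepsilon$ small enough that $R\le B$.

Fix $a_1,\dots,a_{i-1}$, and let $L=\{k<i:|a_k|>R\}$ index the long rows among them. Let $E$ be the set of $v$ for which $a_1,\dots,a_{i-1},v$ is admissible.

**Lemma 1.** *If $v,v'\in E$ and $v'-v=\sum_{k\in L}t_ka_k$, then $\sum_{k\in L}|t_k|\,|a_k|^2\le R^2$.*

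*Proof.* Put $P=\{k\in L:t_k>0\}$, $z=v+a_P$ and $g=\nabla\Lambda(z)$. Let $\sigma_k=1$ for $k\in P$ and $\sigma_k=-1$ for $k\in L\setminus P$. Both $z$ and $z-\sigma_ka_k$ are subset sums of $a_1,\dots,a_{i-1},v$. So (6) and (5) give
$$-\sigma_k\Lambda(a_k)+2\varepsilon\ \ge\ \Lambda(z-\sigma_ka_k)-\Lambda(z)\ \ge\ -\sigma_k\,g\cdot a_k+\kappa|a_k|^2 .$$
For $k\in L$ we have $2\varepsilon\le\frac\kappa2|a_k|^2$. Multiplying by $|t_k|$ and summing over $L$, we obtain
$$g\cdot(v'-v)\ \ge\ \sum_{k\in L}t_k\Lambda(a_k)+\frac\kappa2\sum_{k\in L}|t_k|\,|a_k|^2 .$$
Again by (5) and (6),
$$g\cdot(v'-v)\ \le\ \Lambda(v'+a_P)-\Lambda(v+a_P)\ \le\ \Lambda(v')-\Lambda(v)+2\varepsilon .$$
Therefore
$$\frac\kappa2\sum_{k\in L}|t_k|\,|a_k|^2\ \le\ 2\varepsilon+\Bigl[\Lambda(v')-\Lambda(v)-\sum_{k\in L}t_k\Lambda(a_k)\Bigr].$$
The same inequality holds with $(v',v,-t)$ in place of $(v,v',t)$, which only reverses the sign of the bracket. Adding the two gives $\kappa\sum|t_k|\,|a_k|^2\le4\varepsilon=\kappa R^2$.

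Q.E.D.

Suppose that $E$ is nonempty. Taking $v'=v$ shows that the $a_k$ with $k\in L$ are linearly independent, since a nontrivial relation could be scaled to violate the lemma. Let $H$ be their span.

By the lemma, the intersection of $E$ with any translate of $H$ lies in a parallelepiped with edges parallel to the $a_k$ and of lengths $2R^2/|a_k|$. Its volume is at most the product of these lengths. Integrating over $H^\perp$, we get, for every $\rho>0$,
$$\operatorname{vol}\{v\in E:|v|\le\rho\}\le(2\rho)^{N-|L|}\prod_{k\in L}\frac{2R^2}{|a_k|}=(2\rho)^N\prod_{k\in L}\frac{R^2}{\rho\,|a_k|}. \tag{7}$$
This bound is trivial if $E$ is empty.

#### A.2.2. Step 2: all rows

Let $\rho_i$ be the least of the numbers $R,2R,4R,\dots$ that is at least $|a_i|$. Admissibility is invariant under permuting the rows. At the cost of a factor $M!$, we may therefore assume $\rho_1\ge\dots\ge\rho_M$.

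Fix these scales, and let $k<i$. If $|a_k|>R$, then $|a_k|>\rho_k/2$. Otherwise $\rho_k=\rho_i=R$, so that $R^2/(\rho_i\rho_k)=1$. By (7), for any given $a_1,\dots,a_{i-1}$, the possible rows $a_i$ thus fill a volume
$$\lesssim\ \rho_i^N\prod_{k<i}\frac{R^2}{\rho_i\rho_k}.$$
Each index belongs to $M-1$ pairs. By Fubini's theorem, the admissible matrices with these scales have volume
$$\lesssim R^{M(M-1)}\prod_{i=1}^M\rho_i^{\,N+1-M}.$$
Now sum over the scales, integrate over $c$, and recall that $R\asymp\sqrt\varepsilon$:
$$V(\varepsilon)\lesssim R^{M(M-1)}\Bigl(\sum_{n\ge0,\ 2^nR\le2B}(2^nR)^{N+1-M}\Bigr)^{M}\lesssim
\begin{cases}\varepsilon^{MN/2},&M>N+1,\\ \varepsilon^{MN/2}\bigl(\log\frac1\varepsilon\bigr)^M,&M=N+1,\\ \varepsilon^{M(M-1)/2},&M\le N.\end{cases} \tag{8}$$

#### A.2.3. Step 3: Cases 1 and 2

Since $\Lambda_c(z)=\nabla\Lambda_c(0)\cdot z+O(|z|^2)$, we have $G_S=O(|a|^2)$, uniformly in $c$. Every $a$ in a ball of radius $\asymp\sqrt\varepsilon$ about $0$ is therefore admissible, and
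$$V(\varepsilon)\gtrsim\varepsilon^{MN/2}. \tag{9}$$
Comparing (8) and (9) with (4) proves Cases 1 and 2. It also gives $\theta=1$ for $M>N+1$.

We never required $B$ to be small. Thus on any compact box with $w^*$ in its interior, (2) bounds $\operatorname{vol}\{K\le\varepsilon^2\}$ by a constant times $\varepsilon^M$ times the right side of (8). The lower bound persists when the domain is enlarged. So the same conclusions hold for such a box.

#### A.2.4. The case of $N=1$, and Case 3

Let $N=1$ and $r=r_1$. If $r=0$, Step 3 gives $\lambda=3M/4$, and $\theta=1$ for $M\ge3$. The order for $M=2$ is computed in Appendix A.2.5.

Suppose $r\ge1$. Write $\gamma=c_1'$ and $\alpha_i=a'_{i1}$, and note that $\alpha_i=0$ exactly when $a_{i1}=0$. Relabel so that $\alpha_1^*,\dots,\alpha_r^*$ are the nonzero entries. For $|T|\ge2$ put $h_T=\mu_{|T|}(\gamma)\prod_{i\in T}\alpha_i$. By (3), $e^{G_S}-1=\sum_{T\subset S,\,|T|\ge2}h_T$. This system is triangular with unit diagonal, so
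$$\max_S|G_S-G_S^*|\asymp\Delta:=\max_T|h_T-h_T^*|.$$

*Let $r=1$ or $2$.* The $M-1$ functions $h_{1i}=\gamma\alpha_1\alpha_i$ $(i\ge2)$, together with $\gamma$ and $\alpha_1$, are local coordinates. Every $T\ne\{1,2\}$ contains some $i\ge3$. Then $h_T$ is an analytic multiple of $h_{1i}$, and $h_T^*=h_{1i}^*=0$. Hence $\Delta\asymp\max_{i\ge2}|h_{1i}-h_{1i}^*|$ and $V(\varepsilon)\asymp\varepsilon^{M-1}$.

*Let $r\ge3$.* In the coordinates $u_i=\sqrt\gamma\,\alpha_i$ and $\tau=\sqrt\gamma-1/\sqrt\gamma$, we have $h_{ik}=u_iu_k$ and $h_{123}=\tau u_1u_2u_3$. Near the true parameter, all $M+1$ coordinates are recovered analytically by
$$u_1=\operatorname{sign}(u_1^*)\sqrt{\frac{h_{12}h_{13}}{h_{23}}},\qquad u_i=\frac{h_{1i}}{u_1}\quad(i\ge2),\qquad\tau=\frac{h_{123}}{u_1u_2u_3}.$$
Hence $\Delta\asymp|u-u^*|+|\tau-\tau^*|$ and $V(\varepsilon)\asymp\varepsilon^{M+1}$.

By (4), these estimates prove Case 4.

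For general $N$, the function $G_S$ is a sum of $N$ such one-unit functions in disjoint sets of variables. If $V_j$ denotes the volume function of the $j$th unit, then
$$V(\varepsilon)\ge\prod_{j=1}^NV_j(\varepsilon/N)\gtrsim\prod_{j=1}^N\varepsilon^{2\lambda_j-M}.$$
By (4), $\lambda\le\frac M2+\sum_j(\lambda_j-\frac M2)$, which implies Case 3.

#### A.2.5. The case of $M=2$

Use the coordinates $\xi_j=c_j'a'_{1j}$, $\eta_j=a'_{2j}$ and $c_j'$. By (3), the only function to consider is
$$G=G_{\{1,2\}}=\sum_{j=1}^N\log(1+\xi_j\eta_j).$$
If $a^*\ne0$, its gradient at the true parameter is nonzero, so $V(\varepsilon)\asymp\varepsilon$.

If $a^*=0$, replace $\eta_j$ by the analytic coordinate $\zeta_j=\xi_j^{-1}\log(1+\xi_j\eta_j)=\eta_j-\frac12\xi_j\eta_j^2+\cdots$. Then $G=\xi\cdot\zeta$. Fix a small $\delta>0$. For each $\xi\neq0$, the slab $|\xi\cdot\zeta|\le\varepsilon$ meets the ball $|\zeta|\le\delta$ in volume $\asymp\min\{1,\varepsilon/|\xi|\}$. Therefore
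$$V(\varepsilon)\asymp\int_0^\delta\min\Bigl\{1,\frac\varepsilon t\Bigr\}\,t^{N-1}\,dt\asymp\begin{cases}\varepsilon\log\frac1\varepsilon,&N=1,\\ \varepsilon,&N\ge2.\end{cases}$$
By (4), this proves Case 5 and supplies the remaining order in Case 4.

Q.E.D.
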